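\documentclass{amsart}
\usepackage{amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\perm}{\operatorname{perm}}
\newcommand{\bethe}{\operatorname{Bethe}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\lec}{\le_{\mathrm c}}
\newcommand{\TP}{$\mathrm{TP}_2$}
\numberwithin{equation}{section}

\begin{document}

\title[Permanents and mixed discriminants]
{Generalized semimodularity: permanents and mixed discriminants}
\author{Claude}
\date{Autonomous unpublished manuscript}

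\begin{abstract}
Rinott and Saks conjectured that the hypothesis of their $2n$-functions
theorem, imposed on the rows of two nonnegative $n\times n$ matrices $A$ and
$B$, implies $\perm A\le\perm B$. We prove this for every $n$ when one of the
matrices is totally positive of order $2$, and when both are positive and have
the same column products. For arbitrary $A$ and $B$ satisfying the hypothesis
we prove the inequality between the Bethe permanents, and hence the conjecture
up to the factor $2^{n/2}$. The full conjecture is not settled here. We also
give two sharp noncommutative inequalities. The mixed discriminant of the
orthogonal projections onto spans of consecutive vectors of a basis is largest
when the basis is orthogonal. A mixed discriminant of at most four distinct
positive definite matrices, with given relative eigenvalues of consecutive
matrices, is largest when the matrices are diagonal and those eigenvalues are
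sorted. Applications include a multidimensional Muirhead-type lemma for totally
positive majorants, a coefficientwise form of Fiedler's upper bound for
determinants, and a comparison of order statistics of determinantal samples.
\end{abstract}

\maketitle
\tableofcontents

\section{Summary and discussion}\label{results}

Many correlation and rearrangement inequalities compare a tuple
$f=(f_1,\dots,f_n)$ in a distributive lattice $L$ with the tuple
$f^*=(f_{n:1},\dots,f_{n:n})$ of its order statistics. In this paper $L$ is a
chain or a lattice of real functions, and $f_{n:1}\le\dots\le f_{n:n}$ are
obtained by sorting pointwise. Pinelis \cite[Theorem~1.1]{pinelis} proved the
following principle of generalized semimodularity.
\begin{itemize}
\item[(P)] Let $\Lambda$ map $L^n$ to a set with a transitive relation $\Join$.
Suppose that $\Lambda(f)\Join\Lambda(f')$ whenever $f'$ arises from $f$ on
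replacing a pair $(f_i,f_{i+1})$ by $(f_i\wedge f_{i+1},f_i\vee f_{i+1})$. Then
$\Lambda(f)\Join\Lambda(f^*)$ for all $f$.
\end{itemize}
He applied it to permanents, and combined it with the $2n$-functions theorem of
Rinott and Saks \cite{RS93} and Aharoni and Keich \cite{AK}. We study a
question in which these two applications meet.

Let $[p]:=\{1,\dots,p\}$. For a nonnegative $n\times p$ matrix $A=(a_{it})$ and
$x\in[p]^n$, put
\[
A(x):=\prod_{i=1}^n a_{i,x_i},\qquad
q_A(z):=\prod_{i=1}^n\sum_{t=1}^p a_{it}z_t .
\]
For two such matrices, write $A\preceq B$ if
\begin{equation}\label{eq:hyp}
A(x)\le B(x^*)\quad\text{for all }x\in[p]^n .
\end{equation}
On the chain $[p]$, the $2n$-functions theorem says that \eqref{eq:hyp} implies
$q_A(z)\le q_B(z)$ for all $z\in[0,\infty)^p$. Rinott and Saks \cite{RS92,RS93}
conjectured that, for $p=n$,
\begin{equation}\label{eq:conj}
A\preceq B\ \Longrightarrow\ \perm A\le\perm B .
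\end{equation}

Write $q\lec q'$ if all coefficients of the polynomial $q'-q$ are nonnegative.
For $y\in[p]^n$, let $A[y]$ be the square matrix formed by the columns
$y_1,\dots,y_n$ of $A$. The coefficient of $z_{y_1}\cdots z_{y_n}$ in $q_A$ is
$\perm A[y]$ divided by a number that depends only on $y$. Also, $A\preceq B$
implies $A[y]\preceq B[y]$ for nondecreasing $y$. So \eqref{eq:conj} amounts to
the assertion that $A\preceq B$ implies $q_A\lec q_B$. Principle (P) does not
yield this directly, because \eqref{eq:hyp} provides no chain of two-row steps
from $A$ to $B$.

A nonnegative matrix $C$ is \emph{totally positive of order $2$} (\TP) if
$c_{is}c_{jt}\ge c_{it}c_{js}$ whenever $i<j$ and $s<t$. By (P), we then have
$C\preceq C$. For nonnegative finite families $u$ and $v$ of the same size, $u$
is \emph{weakly log-majorized} by $v$ if, for each $k$, the product of the $k$
largest terms of $u$ is at most that of $v$. This implies
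$\sum u_j^s\le\sum v_j^s$ for all $s>0$; see \cite[Chapter~5]{MOA}. Let $\Sn$
be the set of permutations of $[n]$.

\begin{theorem}\label{th:perm}
Let $A$ and $B$ be nonnegative $n\times p$ matrices with $A\preceq B$. Suppose
that at least one of the following conditions holds:
\begin{enumerate}
\item[(i)] $B$ is \TP\ after some reordering of its rows and columns;
\item[(ii)] $A$ is \TP\ after some reordering of its rows;
\item[(iii)] $A$ and $B$ have positive entries, and
$\prod_i a_{it}=\prod_i b_{it}$ for $1<t<p$.
\end{enumerate}
Then, for each $y\in[p]^n$, the family $(A(y\circ\pi))_{\pi\in\Sn}$ is weakly
log-majorized by $(B(y\circ\pi))_{\pi\in\Sn}$. In particular, $q_A\lec q_B$,
and $\perm A\le\perm B$ if $p=n$.
\end{theorem}

Condition (iii) asks for equality in \eqref{eq:hyp} at the constant sequences
other than the two extreme ones. It involves no total positivity.

The next result needs nothing beyond \eqref{eq:hyp}. The \emph{Bethe permanent}
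\cite{vontobel} of a nonnegative $n\times n$ matrix is
\[
\bethe A:=\max_P\prod_{i,t}a_{it}^{P_{it}}\,
P_{it}^{-P_{it}}\,(1-P_{it})^{1-P_{it}},
\]
where $P$ runs over the doubly stochastic matrices and $0^0:=1$. One has
\begin{equation}\label{eq:bethe}
\bethe A\le\perm A\le2^{n/2}\bethe A .
\end{equation}
The first inequality is due to Gurvits \cite{gurvits}, and the second to Anari
and Rezaei \cite{AR}.

\begin{theorem}\label{th:bethe}
If $A$ and $B$ are nonnegative $n\times n$ matrices with $A\preceq B$, then
$\bethe A\le\bethe B$. Consequently, $\perm A\le2^{n/2}\perm B$.
\end{theorem}

\begin{remark}\label{rem:gap}
We do not prove \eqref{eq:conj} in general. The proof of Theorem~\ref{th:perm}
works whenever there is a \TP\ matrix $C$ with $A\preceq C\preceq B$, but such
a matrix need not exist. Take
\[
A=\begin{pmatrix}1&0&1\\0&1&0\\1&0&1\end{pmatrix},\qquad
B=\begin{pmatrix}1&1/2&0\\1&1&2\\0&1&1\end{pmatrix}.
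\]
If $A(x)\ne0$, then $x^*\in\{112,123,233\}$ and $A(x)=B(x^*)=1$. So
$A\preceq B$. An intermediate \TP\ matrix $C$ would satisfy
\[
1\le C(112)C(233)\le C(113)C(223)\le B(113)B(223)=1/2,
\]
where the middle step uses $c_{23}c_{32}\le c_{22}c_{33}$. \qed
\end{remark}

If $M_t$ is the diagonal matrix made from column $t$ of $A$, then
$q_A(z)=\det\sum_tz_tM_t$. For general positive semidefinite $M_t$, the
coefficients of this determinant are, up to factorials, the mixed discriminants
of the $M_t$. There are then no rows to be sorted two at a time. Nevertheless,
we obtain two bounds that are attained in the diagonal case.

\begin{theorem}\label{th:interval}
Let $v_1,\dots,v_n$ be a basis of $\CC^n$. For each interval $I\subseteq[n]$,
let $\Pi_I$ be the orthogonal projection onto $\spn\{v_i\colon i\in I\}$. Then
\[
\det\sum_I z_I\Pi_I\ \lec\ \prod_{i=1}^n\sum_{I\ni i}z_I ,
\]
where both sums are over intervals. Equality holds if the basis is orthogonal.
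\end{theorem}

The coefficient of $z_{\{1\}}\cdots z_{\{n\}}$ gives Hadamard's determinant
inequality.

\begin{remark}
Intervals cannot be replaced by arbitrary sets. Let $\nu_1,\nu_2,\nu_3\in\R^3$
be unit vectors with pairwise inner products $c\in(-1/2,0)$, and let
$v_1,v_2,v_3$ be the dual basis. The projections onto the spans of the three
pairs of $v$'s are $\mathrm{Id}-\nu_t\nu_t^*$. The coefficient of $z_1z_2z_3$
in $\det\sum_t z_t(\mathrm{Id}-\nu_t\nu_t^*)$ is
\[
6-3\cdot2+3(1-c^2)-(1-3c^2+2c^3)=2-2c^3 .
\]
This exceeds the value $2$ given by an orthogonal basis. \qed
\end{remark}

\begin{theorem}\label{th:four}
Let $M_1,\dots,M_p$ be positive definite Hermitian $n\times n$ matrices. Define
the $n\times p$ matrix $C$ by letting $c_{i1}:=(\det M_1)^{1/n}$ and letting
$c_{i,t+1}/c_{it}$ be the $i$th smallest eigenvalue of $M_t^{-1}M_{t+1}$. For
every monomial involving at most four distinct variables, its coefficient in
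$\det\sum_tz_tM_t$ is at most its coefficient in $q_C$. In particular,
\[
\det\sum_tz_tM_t\lec q_C\quad\text{if }\min(n,p)\le4 .
\]
\end{theorem}

For commuting matrices the bound holds for all monomials, by
Theorem~\ref{th:perm}(i) and \eqref{eq:sortratios} below. We do not know
whether the restriction to four variables is needed in general.

Theorem~\ref{th:four} rests on a rearrangement inequality for minors. Order the
set $\binom{[n]}k$ of $k$-subsets of $[n]$ by their order statistics: $S\le T$
if, for each $j$, the $j$th smallest element of $S$ is at most that of $T$.
This order is generated by the steps that replace an element $i\in S$ by
$i+1\notin S$.

\begin{proposition}\label{prop:minors}
Let $G$ be a complex $n\times n$ matrix with singular values
$\sigma_1\le\dots\le\sigma_n$, and put $\sigma_S:=\prod_{i\in S}\sigma_i$. If
$\varphi,\psi\colon\binom{[n]}k\to[0,\infty)$ are nondecreasing, then
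\[
\sum_{S,T}\varphi(S)\psi(T)\,|\det G_{S,T}|^2
\le\sum_S\varphi(S)\psi(S)\,\sigma_S^2 .
\]
\end{proposition}

All proofs are in Section~\ref{proofs}.

Let us compare these results with earlier work. For $n=2$, coefficientwise forms
of the Ahlswede--Daykin inequality hold on every finite distributive lattice;
see Christofides \cite{christofides} and Chan and Pak \cite{CP}. A
Schur-positive version, also for $n=2$, was given recently in \cite{CCPS}. For
$p=2$, the inequality $q_A\lec q_B$ reduces to ordinary majorization. Partial
results on \eqref{eq:conj} are reported in \cite{RS92}; we have not been able
to check that list for overlap with Theorem~\ref{th:perm}. The closest
antecedent of Theorem~\ref{th:four} known to us is Fiedler's bound
\cite{fiedler}, which concerns values of determinants rather than coefficients.

Several of our tools are adapted from elsewhere. Lemma~\ref{lem:compress} is a
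compression argument of the kind introduced in \cite{EKR}. The Schur concavity
used for Theorem~\ref{th:bethe} is a weak form of a concavity theorem of
Vontobel \cite{vontobel}. The invariance of monotone families of sets under
triangular changes of basis is basic to algebraic shifting \cite{kalai}.
Complex interpolation is a standard route to log-majorization; see e.g.\
\cite{SBT}.

\section{Illustrations and applications}\label{examples}

\subsection{A multidimensional Muirhead-type lemma}

It is noted in \cite{pinelis} that the Muirhead lemma appears to have no direct
multidimensional extension. A substitute is available when the majorizing
matrix is \TP. For a positive matrix $B$, let $\mathcal O(B)$ be the set of
positive matrices $B'$ of the same size such that
$\prod_ib'_{i1}=\prod_ib_{i1}$ and, for each $t<p$, the ratios
$(b'_{i,t+1}/b'_{it})_i$ are a rearrangement of $(b_{i,t+1}/b_{it})_i$. The
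rearrangement may depend on $t$.

\begin{corollary}\label{cor:muirhead}
Let $A$ and $B$ be positive $n\times p$ matrices, and let $B$ be \TP. Then the
following are equivalent:
\begin{enumerate}
\item[(a)] $A\preceq B$;
\item[(b)] $\prod_i\sum_ta_{it}^sz_t\lec\prod_i\sum_tb_{it}^sz_t$ for all $s>0$;
\item[(c)] $\prod_i\max_ta_{it}z_t\le\prod_i\max_tb_{it}z_t$ for all
$z\in(0,\infty)^p$;
\item[(d)] $A$ is entrywise at most a weighted entrywise geometric mean of
finitely many members of $\mathcal O(B)$.
\end{enumerate}
\end{corollary}

The equivalence of (a) and (d) is in the spirit of Edmonds' description of
submodular polyhedra by their greedy vertices \cite{edmonds}.

\subsection{Determinants of sums and hyperbolic polynomials}

Apply Theorem~\ref{th:four} to $(M,\mathrm{Id},N)$ and use continuity to obtain

\begin{corollary}\label{cor:fiedler}
Let $M$ and $N$ be positive semidefinite, with eigenvalues $l_1\ge\dots\ge l_n$
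and $r_1\le\dots\le r_n$, respectively. Then
\[
\det(xM+t\,\mathrm{Id}+yN)\ \lec\ \prod_{i=1}^n(l_ix+t+r_iy).
\]
\end{corollary}

Setting $x=y=1$ and $t=0$ recovers Fiedler's upper bound for $\det(M+N)$.

Now let $q(x,t,y)$ be a homogeneous polynomial of degree $n$ with nonnegative
coefficients and $q(0,1,0)=1$. Suppose that $t\mapsto q(x,t,y)$ has only real
zeros for all real $x,y$. By the Helton--Vinnikov theorem, in the form given in
\cite{LPR}, $q=\det(xM+t\,\mathrm{Id}+yN)$ for some real symmetric $M$ and $N$.
These are positive semidefinite, because $q(1,t,0)$ and $q(0,t,1)$ have no
positive zeros. Thus Corollary~\ref{cor:fiedler} gives the exact upper bound on
every coefficient of $q$ in terms of the restrictions $q(x,t,0)$ and
$q(0,t,y)$.

\subsection{Order statistics of determinantal samples}

\begin{corollary}\label{cor:dpp}
Let $M$ be positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_n$.
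Let $X$ and $Y$ be random members of $\binom{[n]}k$, with $\mathsf P(X=S)$
proportional to $\det M_{S,S}$ and $\mathsf P(Y=S)$ proportional to
$\prod_{i\in S}\lambda_i$. Then $\mathsf E\varphi(X)\le\mathsf E\varphi(Y)$ for
all nondecreasing $\varphi$.
\end{corollary}

Indeed, the two normalizing constants coincide, and we may assume
$\varphi\ge0$. It remains to use Proposition~\ref{prop:minors} with
$G=M^{1/2}$ and $\psi=1$, together with the Cauchy--Binet formula. For $k=1$
this is Schur's theorem that the spectrum of $M$ majorizes its diagonal.

\section{Proofs}\label{proofs}

Let $L_p$ be the lattice of nonincreasing functions
$f\colon\{0,\dots,p\}\to[0,1]$ with $f(0)=1$ and $f(p)=0$. For a nonnegative
$n\times p$ matrix $A$ and $f\in L_p^n$, put
\[
A^f:=\prod_{i,t}a_{it}^{f_i(t-1)-f_i(t)} .
\]
If $A$ is positive, then
\begin{equation}\label{eq:ratios}
\ln A^f=\sum_i\ln a_{i1}
+\sum_{t=1}^{p-1}\sum_if_i(t)\ln\frac{a_{i,t+1}}{a_{it}} .
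\end{equation}
If $f_i(t)$ is the indicator of $x_i>t$, then $A^f=A(x)$. For a positive \TP\
matrix $C$, the ratios $c_{i,t+1}/c_{it}$ are nondecreasing in $i$. So
\eqref{eq:ratios} shows that
\begin{equation}\label{eq:sortratios}
C'\preceq C\quad\text{for all }C'\in\mathcal O(C).
\end{equation}
As usual, $u\prec v$ means that the vector $u$ is majorized by $v$.

\begin{lemma}\label{lem:lift}
If $A\preceq B$, then $A^f\le B^{f^*}$ for all $f\in L_p^n$.
\end{lemma}

\begin{proof}
For $u\in[0,1)$, let $x_i(u):=\min\{t\colon f_i(t)\le u\}$. Then $x_i(u)=t$ on
an interval of length $f_i(t-1)-f_i(t)$. So $A^f$ is the geometric mean of the
step function $u\mapsto A(x(u))$.

Define $y(u)$ in the same way from $f^*$. The sequence $y(u)$ is nondecreasing.
For each $t$, both $x(u)$ and $y(u)$ have exactly $\#\{i\colon f_i(t)>u\}$
terms greater than $t$. Hence $y(u)=x(u)^*$, and $A(x(u))\le B(y(u))$. Now take
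geometric means.
\end{proof}

For a nonempty $\F\subseteq\Sn$, define its \emph{profile} $f\in L_n^n$ by
letting $f_i(t)$ be the proportion of $\pi\in\F$ with $\pi(i)>t$. For every
nonnegative $n\times n$ matrix $A$,
\begin{equation}\label{eq:profile}
\prod_{\pi\in\F}A(\pi)=(A^f)^{|\F|}.
\end{equation}

\begin{lemma}\label{lem:compress}
Let $\F\subseteq\Sn$ be nonempty, with profile $f$. There is a set
$\GG\subseteq\Sn$ with $|\GG|=|\F|$ whose profile $g$ satisfies $g^*=g$ and
$C^{f^*}\le C^g$ for all \TP\ matrices $C$.
\end{lemma}

\begin{proof}
Fix $i<n$, and let $\pi'$ denote $\pi$ with the values $\pi(i)$ and $\pi(i+1)$
interchanged. Call $\pi\in\F$ \emph{unpaired} if $\pi'\notin\F$. The $i$th
compression replaces every unpaired $\pi$ with $\pi(i)>\pi(i+1)$ by $\pi'$. It
preserves the cardinality of the set. Let $h$ be the new profile. Then
$h_i+h_{i+1}=f_i+f_{i+1}$, and $h_j=f_j$ for the other $j$.

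In the difference $f_{i+1}(t)-f_i(t)$, the contributions of paired permutations
cancel. An unpaired $\pi$ contributes $\pm1/|\F|$ if exactly one of
$\pi(i),\pi(i+1)$ exceeds $t$, and $0$ otherwise. The compression turns all
these signs into plus signs. Hence
\begin{equation}\label{eq:step}
h_{i+1}(t)-h_i(t)\ge|f_{i+1}(t)-f_i(t)| ,
\end{equation}
and so $f(t)\prec h(t)$, where $f(t):=(f_1(t),\dots,f_n(t))$.

A compression that changes the set lowers its total number of inversions. So
finitely many compressions lead to a set $\GG$ that is fixed by all of them.
Its profile satisfies $f(t)\prec g(t)$ for each $t$. By \eqref{eq:step} applied
to $\GG$, we also have $g_1\le\dots\le g_n$. Therefore
\[
\sum_{i\ge j}f_{n:i}(t)\le\sum_{i\ge j}g_i(t)
\]
for all $j$ and $t$, with equality for $j=1$. If $C$ is positive and \TP, then
\eqref{eq:ratios} and summation by parts in $i$ give $C^{f^*}\le C^g$.

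If $C\ne0$ is any \TP\ matrix, let
$K_\varepsilon:=(\varepsilon^{(i-j)^2})_{i,j}$ for $0<\varepsilon<1$. The
matrix $K_\varepsilon CK_\varepsilon$ is positive, and it is \TP\ by the
Cauchy--Binet formula. It tends to $C$ as $\varepsilon\downarrow0$, so the
inequality for $C$ follows by continuity. The case $C=0$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:perm}]
Suppose first that $A\preceq C\preceq B$ for some \TP\ matrix $C$. We may
assume that $y$ is nondecreasing. Then $A[y]\preceq C[y]\preceq B[y]$, and
$C[y]$ is \TP. So we may assume that $p=n$ and $y=(1,\dots,n)$. Take any
nonempty $\F\subseteq\Sn$, and let $\GG$ be as in Lemma~\ref{lem:compress}.
Using Lemma~\ref{lem:lift} twice, we get
\[
A^f\le C^{f^*}\le C^g\le B^{g^*}=B^g .
\]
By \eqref{eq:profile}, $\prod_{\F}A(\pi)\le\prod_{\GG}B(\pi)$. Since
$|\GG|=|\F|$, this is the required weak log-majorization. It remains to find
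$C$ in each of the three cases.

(i) Let $B'$ be a \TP\ reordering of $B$, and obtain $A'$ from $A$ by the same
reordering of columns. By \eqref{eq:hyp}, each $x$ has a rearrangement $x'$
with $A'(x)\le B'(x')$. Also, $B'(x')\le B'(x^*)$. So
$A'\preceq B'\preceq B'$. The conclusion of the theorem is not affected by the
reorderings.

(ii) Neither \eqref{eq:hyp} nor the conclusion changes when the rows of $A$ are
reordered. So we may take $C=A$.

(iii) We may assume $p\ge2$. Let $c_{i1}:=(\prod_ja_{j1})^{1/n}$, and let
$c_{i,t+1}/c_{it}$ be the $i$th smallest of the ratios $a_{j,t+1}/a_{jt}$. Then
$C$ is \TP\ and has the same column products as $A$. By \eqref{eq:sortratios},
$A\preceq C$.

Take a nondecreasing $w\in[p]^n$. For $t<p$, let $w^{(t)}_i:=t$ if $w_i\le t$,
and $w^{(t)}_i:=t+1$ otherwise. Comparing the factors that come from each row,
we see that every positive matrix $M$ satisfies
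\begin{equation}\label{eq:clip}
M(w)=\prod_{t=1}^{p-1}M(w^{(t)})\Big/\prod_{t=2}^{p-1}M(t,\dots,t).
\end{equation}
Let $x$ be the rearrangement of $w^{(t)}$ that places the values $t+1$ in the
rows with the largest ratios $a_{j,t+1}/a_{jt}$. Then
$C(w^{(t)})=A(x)\le B(w^{(t)})$. By (iii), the denominators in \eqref{eq:clip}
are the same for $M=C$ and $M=B$. Hence $C(w)\le B(w)$. Since $C\preceq C$, we
conclude that $C\preceq B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bethe}]
Let $P$ attain the maximum defining $\bethe A$. Put
\[
f_i(t):=\sum_{s>t}P_{is},\qquad Q_{it}:=f_{n:i}(t-1)-f_{n:i}(t).
\]
The rows of $Q$ are probability vectors. By Lemma~\ref{lem:lift},
\begin{equation}\label{eq:energy}
\prod_{i,t}a_{it}^{P_{it}}\le\prod_{i,t}b_{it}^{Q_{it}} .
\end{equation}

Fix $t$, and define $\Lambda\colon L_n^n\to\R^n$ by
$\Lambda(h):=(h_i(t-1)-h_i(t))_i$. Replace $(h_i,h_{i+1})$ by its meet and
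join, and write $d:=h_{i+1}-h_i$. The sum of coordinates $i$ and $i+1$ of
$\Lambda(h)$ is preserved. Their difference changes from $d(t-1)-d(t)$ to
$|d(t-1)|-|d(t)|$, so its absolute value does not increase. Thus (P) applies,
with $\Join$ being the relation $\succ$. It follows that each column of $Q$ is
majorized by the corresponding column of $P$. In particular, $Q$ is doubly
stochastic.

Let $\eta(u):=(1-u)\ln(1-u)-u\ln u$, so that $\eta'(u)=-2-\ln(u(1-u))$. If
$0<v<u$ and $u+v\le1$, then $u(1-u)\ge v(1-v)$, whence $\eta'(u)\le\eta'(v)$.
So $\sum_i\eta(u_i)$ does not decrease when two coordinates of a probability
vector are moved toward each other. By the Muirhead lemma
\cite[Lemma~2.B.1]{MOA}, we get
$\sum_{i,t}\eta(P_{it})\le\sum_{i,t}\eta(Q_{it})$. With \eqref{eq:energy}, this
yields $\bethe A\le\bethe B$. The last assertion follows from \eqref{eq:bethe}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:muirhead}]
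Condition (a) and the \TP\ property are preserved by entrywise powers. So (a)
implies (b), by Theorem~\ref{th:perm}. To get (c) from (b), substitute $z_t^s$
for $z_t$, take $s$th roots, and let $s\to\infty$.

Assume (c). Take any $x$, and let $y:=x^*$. Since $b_{i,t+1}/b_{it}$ is
nondecreasing in $i$, we can choose $z$ so that $b_{i,t+1}z_{t+1}\ge b_{it}z_t$
when $y_i>t$, and $b_{i,t+1}z_{t+1}\le b_{it}z_t$ when $y_i\le t$. Then
$\max_tb_{it}z_t$ is attained at $t=y_i$. So (c) gives
$A(x)\prod_iz_{x_i}\le B(y)\prod_iz_{y_i}$, which is (a).

Next, (d) implies (a) by \eqref{eq:sortratios}. Conversely, assume (a). Let
$\mathcal O_0$ be the finite set of members of $\mathcal O(B)$ that have the
same first column as $B$. By \eqref{eq:ratios} and Lemma~\ref{lem:lift}, for
each $f\in L_p^n$ there is $B'\in\mathcal O_0$ with $(B')^f=B^{f^*}\ge A^f$.
The logarithms of $(B')^f$ and $A^f$ are affine in $f$. So, by the minimax
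theorem, some weighted geometric mean $\bar B$ of the members of $\mathcal O_0$
satisfies $A^f\le\bar B^f$ for all $f$. In particular, $\prod_im_i\le1$, where
$m_i:=\max_ta_{it}/\bar b_{it}$. Multiply row $i$ of each member of
$\mathcal O_0$ by $m_i/(\prod_jm_j)^{1/n}\ge m_i$. The new matrices lie in
$\mathcal O(B)$, and they give (d).
\end{proof}

For the remaining proofs, note that for every upper triangular matrix $N$,
\begin{equation}\label{eq:triang}
\det N_{S,T}\ne0\ \Longrightarrow\ S\le T .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:interval}]
We prove a more general statement by induction. Let $v_1,\dots,v_n$ be a basis
of a complex inner product space $E$. For $S\subseteq[n]$, let $v_S$ be the
exterior product of the $v_i$, $i\in S$, in increasing order. Let $0\le k\le n$,
let $\UU\subseteq\binom{[n]}k$ be a down-set, and put
$W_\UU:=\spn\{v_S\colon S\in\UU\}\subseteq\bigwedge^kE$. For intervals
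$I_1,\dots,I_{n-k}\subseteq[n]$, set
\[
D:=\sum\|w\wedge u_1\wedge\dots\wedge u_{n-k}\|^2 ,
\]
where $w$ runs over an orthonormal basis of $W_\UU$ and each $u_t$ runs over an
orthonormal basis of $\spn\{v_i\colon i\in I_t\}$. This sum does not depend on
the choice of these bases. Let $D_0$ be the number of tuples
$(S,i_1,\dots,i_{n-k})$ with $S\in\UU$, $i_t\in I_t$, and
$S\cup\{i_1,\dots,i_{n-k}\}=[n]$. We claim that
\begin{equation}\label{eq:claim}
D\le D_0 .
\end{equation}
Take $k=0$ and $\UU=\{\emptyset\}$. By the Cauchy--Binet formula, $D$ is then
the coefficient of $z_1\cdots z_n$ in $\det\sum_tz_t\Pi_{I_t}$, and $D_0$ is
the same coefficient for an orthonormal basis. Since intervals may be
repeated, \eqref{eq:claim} implies the theorem.

We prove \eqref{eq:claim} by induction on $n+(n-k)$. For $n=0$ it is trivial.

\emph{Case 1: some interval contains $1$}, say $I_1=[r]$. Let $e_1,\dots,e_n$
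be the Gram--Schmidt orthonormalization of $v_1,\dots,v_n$. Then $u_1$ may run
over $e_1,\dots,e_r$. By \eqref{eq:triang}, for every down-set $\VV$ the
vectors $e_S$, $S\in\VV$, form an orthonormal basis of $W_\VV$. For
$T\in\binom{[n]}{k+1}$, let
\[
m(T):=\#\{i\in T\cap[r]\colon T\setminus\{i\}\in\UU\}.
\]
Then
\[
D=\sum_Tm(T)\sum_{u_2,\dots,u_{n-k}}
\|e_T\wedge u_2\wedge\dots\wedge u_{n-k}\|^2 .
\]

The function $m$ is nonincreasing. Indeed, let $T'$ arise from $T$ on replacing
$j$ by $j+1$. Each $i\ne j+1$ counted in $m(T')$ is also counted in $m(T)$,
because $\UU$ is a down-set. If $j+1$ is counted in $m(T')$, then $j$ is
counted in $m(T)$.

So the sets $\UU_h:=\{T\colon m(T)\ge h\}$, $h=1,2,\dots$, are down-sets. Each
of $D$ and $D_0$ is the sum over $h$ of the corresponding quantities for
$(\UU_h,I_2,\dots,I_{n-k})$. The induction hypothesis applies to every summand.

\emph{Case 2: no interval contains $1$.} Then all the $u_t$ lie in
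$E':=\spn\{v_2,\dots,v_n\}$. If $k=0$, this forces $D=0$. Otherwise, let $\nu$
be a unit normal to $E'$. Each $w\in\bigwedge^kE$ has an orthogonal
decomposition
\[
w=\nu\wedge\iota w+w',\qquad
\iota w\in\textstyle\bigwedge^{k-1}E',\quad w'\in\bigwedge^kE' .
\]
The linear map $\iota$ is a contraction. Since $\bigwedge^nE'=0$, replacing $w$
by $\iota w$ does not change the terms of $D$.

Further, $\iota v_S=0$ if $1\notin S$, and $\iota v_S$ is a multiple of
$v_{S\setminus\{1\}}$ if $1\in S$. So $\iota$ maps $W_\UU$ into $W_{\UU'}$,
where $\UU':=\{S\setminus\{1\}\colon1\in S\in\UU\}$ is a down-set of
$(k-1)$-subsets of $\{2,\dots,n\}$. Hence the operator
$\sum_w(\iota w)(\iota w)^*$ is at most the orthogonal projection onto
$W_{\UU'}$. Thus $D$ is at most the corresponding sum for
$(E',\UU',I_1,\dots,I_{n-k})$, while the count $D_0$ is the same for both sets
of data. The induction hypothesis completes the proof.
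\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minors}]
The case $k=0$ is trivial. By bilinearity, we may assume that $\varphi$ and
$\psi$ are the indicators of up-sets $\UU$ and $\VV$. Write $G=U\Sigma V$, with
$U$ and $V$ unitary and $\Sigma=\diag(\sigma_i)$. Let
$J_j:=\{n-j+1,\dots,n\}$. By continuity, we may assume that
$0<\sigma_1<\dots<\sigma_n$ and that
\[
\gamma_j:=\det U_{J_j,J_j}\det V_{J_j,J_j}\ne0\quad\text{for all }j\in[n].
\]
Indeed, each of these minors is a nonzero real-analytic function on the
connected group of unitary matrices.

Write $\wedge^kM$ for the matrix of $k\times k$ minors of $M$, and $P_\UU$ for
the coordinate projection onto $\UU$. Consider the entire functions
\[
G(z):=U\Sigma^zV,\qquad Z(z):=P_\UU\,(\wedge^kG(z))\,P_\VV .
\]
We need to show that the sum of the squared singular values of $Z(1)$ is at
most $\sum_{S\in\UU\cap\VV}\sigma_S^2$.

Let $\xi:=\operatorname{Re}z\to+\infty$; the following estimates are uniform in
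$\operatorname{Im}z$. By the Cauchy--Binet formula, every $j\times j$ minor of
$G(z)$ is $O(\sigma_{J_j}^\xi)$, and
\[
\det G(z)_{J_j,J_j}=(\gamma_j+o(1))\,\sigma_{J_j}^z .
\]
So, for large $\xi$, Gaussian elimination starting from the lower right corner
gives $G(z)=N_+\Delta N_-$. Here $N_+$ is upper unitriangular, $N_-$ is lower
unitriangular, and $\Delta$ is diagonal. Each nonzero entry of $N_\pm$ is, for
some $j$, the ratio of a $j\times j$ minor of $G(z)$ to $\det G(z)_{J_j,J_j}$.
The entries of $\Delta$ are the ratios of consecutive minors
$\det G(z)_{J_j,J_j}$. Thus $N_\pm=O(1)$ and $\Delta_{ii}=O(\sigma_i^\xi)$.

Since $\UU$ and $\VV$ are up-sets, \eqref{eq:triang} gives
\[
P_\UU(\wedge^kN_+)=P_\UU(\wedge^kN_+)P_\UU,\qquad
(\wedge^kN_-)P_\VV=P_\VV(\wedge^kN_-)P_\VV .
\]
Consequently,
\begin{equation}\label{eq:factor}
Z(z)=P_\UU(\wedge^kN_+)\;P_{\UU\cap\VV}(\wedge^k\Delta)\;(\wedge^kN_-)P_\VV .
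\end{equation}

Let $\tau_S:=\sigma_S$ for $S\in\UU\cap\VV$, and $\tau_S:=0$ for the other
$S\in\binom{[n]}k$. For $1\le m\le\binom nk$, let $\rho_m$ be the product of
the $m$ largest $\tau_S$. By \eqref{eq:factor}, in the operator norm,
\[
\|\wedge^mZ(z)\|=O(\rho_m^\xi).
\]
If $\rho_m=0$, then the entire function $\wedge^mZ$ vanishes for large $\xi$,
and hence everywhere. If $\rho_m>0$, then $\rho_m^{-z}\wedge^mZ(z)$ is bounded
for large $\xi$ and on each vertical strip, and so on the half-plane $\xi\ge0$.
Its norm is at most $1$ on the imaginary axis, where $G(z)$ is unitary. By the
Phragm\'en--Lindel\"of principle, its norm at $z=1$ is at most $1$.

In either case $\|\wedge^mZ(1)\|\le\rho_m$. So the singular values of $Z(1)$
are weakly log-majorized by $(\tau_S)$, and the sum of their squares is at most
$\sum_S\tau_S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:four}]
Suppose first that $p=4$. Replacing each $M_t$ by $M_2^{-1/2}M_tM_2^{-1/2}$
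divides both polynomials by $\det M_2$. So we may assume $M_2=\mathrm{Id}$. Put
$H:=M_3^{1/2}$, and write
\[
M_1=U\diag(l_i)U^*,\qquad H^{-1}M_4H^{-1}=V\diag(r_i)V^*,
\]
with $U$ and $V$ unitary, $l_1\ge\dots\ge l_n$, and $r_1\le\dots\le r_n$. Let
$G:=U^*HV$ have singular values $\sigma_1\le\dots\le\sigma_n$. The
$\sigma_i^2$ are the eigenvalues of $M_3$, so that
\[
q_C(z)=\prod_i\big(l_iz_1+z_2+\sigma_i^2(z_3+r_iz_4)\big).
\]
Expansion in principal minors and the Cauchy--Binet formula give
\begin{align*}
\det\sum_tz_tM_t
&=\det\big(\diag(l_iz_1+z_2)+G\diag(z_3+r_jz_4)\,G^*\big)\\
&=\sum_{|S|=|T|}|\det G_{S,T}|^2
\prod_{i\notin S}(l_iz_1+z_2)\prod_{j\in T}(z_3+r_jz_4).
\end{align*}
The same expression with $\diag(\sigma_i)$ in place of $G$ equals $q_C$.

Take a monomial $z_1^{\alpha_1}\cdots z_4^{\alpha_4}$ of degree $n$, and let
$k:=\alpha_3+\alpha_4$. Its coefficient is
$\sum\varphi(S)\psi(T)|\det G_{S,T}|^2$, summed over $S,T\in\binom{[n]}k$. Here
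$\varphi(S)$ is the elementary symmetric function of degree $\alpha_1$ of
$(l_i)_{i\notin S}$, and $\psi(T)$ is that of degree $\alpha_4$ of
$(r_j)_{j\in T}$. Both functions are nonnegative and nondecreasing. So
Proposition~\ref{prop:minors} proves the case $p=4$.

In general, choose $t_1\le\dots\le t_4$ to include the indices of all variables
in the monomial; extra copies of a repeated index are given exponent $0$. Let
$C'$ be the matrix associated with $(M_{t_1},\dots,M_{t_4})$. Let $C''$ consist
of the columns $t_1,\dots,t_4$ of $C$. Both matrices are \TP, and both have
first-column product $\det M_{t_1}$.

For $s\le t$, the eigenvalues of $M_s^{-1}M_t$ are the squared singular values
of
\[
M_s^{-1/2}M_t^{1/2}=\prod_{r=s}^{t-1}M_r^{-1/2}M_{r+1}^{1/2}.
\]
By submultiplicativity of $\|\wedge^k\cdot\|$, the product of the $k$ largest
of them is at most $\prod_{i>n-k}c_{it}/c_{is}$. In view of \eqref{eq:ratios},
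this gives $C'\preceq C''$. By Theorem~\ref{th:perm}, $q_{C'}\lec q_{C''}$.
Together with the case $p=4$, this proves the theorem.
\end{proof}

\end{document}
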